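\documentclass[11pt]{article}
\usepackage{mathptmx,amsmath,amsthm,amssymb,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}
\setlist{noitemsep,topsep=2pt}
\setlist[enumerate,1]{label=(\alph*),font=\normalfont}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pf}{\pi^{\rightarrow}}
\newcommand{\pb}{\pi^{\leftarrow}}
\newcommand{\Qf}{Q^{\rightarrow}}
\newcommand{\Qb}{Q^{\leftarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

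\title{The Arrow of Time in Long-Term Investments: Predictive Laws of Stationary Markets, Time-Reversibility, and the Kelly Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian investor selects each portfolio from the conditional distribution of the next return given the past. In a stationary ergodic market, the long-run performance of this investor is governed by the law of that random distribution, which we call the forward predictive law. Conditioning on the future instead gives the backward predictive law. This paper determines exactly which pairs can occur. For outcomes in any compact metric space, two laws are the forward and backward predictive laws of one stationary process if and only if they have the same barycenter and carry the same Shannon information, finite or infinite. Necessity is classical, and our contribution is the converse. The process can be taken ergodic, and also time-reversible when the two laws coincide.\smallskip

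Time-reversibility therefore places no restriction on the performance of the Bayesian Mean-Variance strategy, contrary to a recent claim. For finitely many outcomes, we compute the largest effect that reversing time can have on the average of any continuous function of the one-step conditional distribution. In particular, the optimal error rates for guessing a stationary binary sequence in the two directions can differ by $\frac12\log_2\frac54$ and no more. Among arbitrage-free investment problems with finitely many states, at least three, and a nontrivial choice, the optimal expected utility is the same in both directions for all stationary markets exactly when the market is complete and the utility is logarithmic on the attainable returns.
\end{abstract}

\begin{center}
{\small\textit{Keywords}: Stationary Market, Time Reversal, Value of Information, Mean-Variance Portfolio, Kelly Criterion.}
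\end{center}

\section{Introduction}

In this paper, we study how the value of past market information depends on the direction of time. An investor in a stationary market may hold the constant Mean-Variance (M-V) portfolio of \citet{Markowitz1952}, or may follow the Bayesian strategy, which solves the M-V model again in every period under the true conditional distribution. \citet{Lam2024} compares the two by their empirical M-V utility, Sharpe ratio and growth rate. That paper asserts that the Bayesian strategy has no advantage in M-V utility when the market is time-reversible and has no redundant assets. Its argument passes from conditioning on the past to conditioning on the future, which raises a basic question. How are these two conditional distributions related in a stationary market, and what does one of them force upon the other?\smallskip

One relation has long been known. A stationary source has the same entropy rate in both directions, a fact that \citet{Shannon1951} illustrated with reversed English text. In the horse race of \citet{Kelly1956}, the optimal growth rate is therefore unchanged when the races are run in reverse order; see \citet[Chapters 4 and 6]{Cover2006}. Other measures of predictability can change. \citet{Ellison2009} compare the memory needed for prediction and for retrodiction, \citet{Chen2015} discuss vector Gaussian processes that are deterministic in only one direction, and \citet{Zumbach2009} documents time asymmetry in financial data. The closest earlier result is due to \citet{Cohen2007}. For binary data, they bound the effect of the scanning order on the optimal prediction loss by twice the error of approximating the Bayes envelope by an affine function of entropy. We know of no earlier description of all the constraints between the two directions.\smallskip

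We show that, apart from the marginal distribution, Shannon information is the only constraint on the laws of the two one-step conditional distributions. The proof builds a market with a hidden state that dictates both of them. The state moves by a quantile map whose mean logarithmic slope is the difference between the two amounts of information. When this difference vanishes, small errors in the state grow subexponentially in both directions, and the returns themselves reveal the prescribed conditional distributions.\smallskip

Several ingredients are borrowed. The quantile map is the transformation of \citet{Rosenblatt1952}, used as in the posterior matching of \citet{Shayevitz2011}. The balance of information was suggested by the bits-back coding of \citet{Hinton1993}. The passage from zero expansion to zero information is modelled on the inequality of \citet{Ruelle1978}, and the category argument follows \citet{Parthasarathy1961} and \citet{Sigmund1970}.\smallskip

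\textbf{Paper organization and main results}. The sections and their results are as follows.
\begin{description}[font=\normalfont\itshape,leftmargin=2.4cm,style=sameline]
\item[Section 2:] Predictive laws are defined and shown to determine the limiting performance of the Bayesian M-V strategy in ergodic markets. The two classical constraints on them are recalled.
\item[Section 3.1:] Every predictive law occurs in an ergodic time-reversible market. Consequently, Theorem 2(b) of \citet{Lam2024} does not hold as stated.
\item[Sections 3.2--3.3:] Any two predictive laws with the same barycenter and the same information occur exactly as the forward and backward laws of one ergodic market (Theorem \ref{thm:main}).
\item[Section 4.1:] For finitely many outcomes, the largest effect of time reversal is twice a Chebyshev distance (Theorem \ref{thm:gap}). For symmetric binary losses, the bound of \citet{Cohen2007} is thus attained by reversing a one-dimensional sequence.
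\item[Section 4.2:] For finitely many positive return vectors, each of the three criteria of the Bayesian M-V strategy depends on the direction of time in some ergodic market, unless one portfolio is optimal under all distributions (Theorem \ref{thm:mv}).
\item[Section 4.3:] With a finite number of states, at least three, no arbitrage and a nontrivial choice, logarithmic utility in a complete market is the only expected-utility problem whose value never depends on the direction of time (Theorem \ref{thm:kelly}).
\end{description}

\section{Model settings and problem formalization}

Let $\M$ be a compact metric space of one-period outcomes, and let $\mathcal P$ be the compact metrizable space of distributions on $\M$ with the weak topology. A \textit{market} is a stationary process $(X_t)_{t\in\mathbb Z}$ in $\M$, and $X_s^t$ stands for $(X_s,\dots,X_t)$. The \textit{reversed market} is $(X_{-t})$. The market is \textit{time-reversible} if it has the same law as its reversal.\smallskip

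We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy, all in natural units. We use the following standard facts, for which see \citet{Gray2011}: the chain rules, Fano's inequality, the continuity of $I(X;\mathcal G)$ along increasing $\sigma$-fields $\mathcal G$, and the equivalence of zero conditional mutual information with conditional independence.

\begin{defn}
A \textit{predictive law} is a Borel probability measure $\pi$ on $\mathcal P$. Its \textit{barycenter} and its \textit{information} are
\[
P=\int Q\,\pi(dQ),\qquad I(\pi)=\int \mathrm{KL}(Q\|P)\,\pi(dQ)\in[0,\infty].
\]
The \textit{forward} and \textit{backward predictive laws} $\pf,\pb$ of a market are the laws of the random distributions
\[
\Qf=\law\big(X_0\mid X_{-\infty}^{-1}\big),\qquad \Qb=\law\big(X_0\mid X_1^{\infty}\big).
\]
\end{defn}

If $\law(X\mid\mathcal G)$ has distribution $\pi$, then $X$ has distribution $P$ and $I(X;\mathcal G)=I(\pi)$. Reversing the market exchanges $\pf$ and $\pb$.

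\subsection{Performance of the Bayesian strategy and the known constraints}

Whenever the M-V model is discussed, $\M\subset\mathbb R^m_{++}$ consists of vectors of gross returns, portfolios belong to the simplex $\mathcal B^m$, and the risk aversion $\alpha>0$ is fixed. Let $B(\alpha,Q)$ be the set of portfolios maximizing
\[
\mathcal L(\alpha,b,Q)=\E^Q\ip bX-\alpha\Var^Q\ip bX,
\]
and let $b(Q)\in B(\alpha,Q)$ be a Borel selection. The \textit{Bayesian M-V strategy} holds $b\big(\law(X_n\mid X_1^{n-1})\big)$ in period $n$. Denote by $M_n$, $V_n$ and $W_n$ the empirical mean, variance and mean logarithm of its first $n$ returns. Its three criteria are the M-V utility $M_n-\alpha V_n$, the Sharpe ratio $M_n/\sqrt{V_n}\in(0,\infty]$ and the growth rate $W_n$.\smallskip

For a continuous function $\varphi$ on $(0,\infty)$, put $\Phi_\varphi(Q)=\E^Q\varphi(\ip{b(Q)}X)$. Let $M(\pi)$, $S(\pi)$ and $W(\pi)$ be the integrals $\int\Phi_\varphi\,d\pi$ for $\varphi(r)=r$, $r^2$ and $\log r$, respectively.

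\begin{lem}\label{lem:perf}
All portfolios in $B(\alpha,Q)$ have the same return at every point of the support of $Q$, and $\Phi_\varphi$ is continuous. In an ergodic market, almost surely,
\[
M_n\to M(\pf),\qquad V_n\to S(\pf)-M(\pf)^2,\qquad W_n\to W(\pf).
\]
\end{lem}

\begin{proof}
The concave utility is constant on the segment between two maximizers $b,b'$. Hence $\Var^Q\ip{b-b'}X=0$. The two returns then have equal variances, and so equal means. Thus $\ip{b-b'}X=0$ almost surely under $Q$, and by continuity on the support of $Q$. Since $\mathcal L$ is jointly continuous, $Q_k\to Q$ implies that every limit point of $b(Q_k)$ lies in $B(\alpha,Q)$. This gives the continuity of $\Phi_\varphi$.\smallskip

By martingale convergence, $Q_k=\law(X_0\mid X_{-k}^{-1})\to\Qf$ almost surely. Moreover, $X_0$ lies in the support of $\Qf$ almost surely. Therefore the bounded variables $g_k=\varphi(\ip{b(Q_k)}{X_0})$ converge almost surely to $g=\varphi(\ip{b(\Qf)}{X_0})$. By the generalized ergodic theorem of \citet{Breiman1957}, the averages of $g_{t-1}$ shifted to time $t$ converge almost surely to $\E g=\int\Phi_\varphi\,d\pf$.
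\end{proof}

The long-run performance of a constant portfolio depends only on the barycenter. Comparing the Bayesian strategy with a constant portfolio, or with itself in reversed time, therefore comes down to knowing which pairs $(\pf,\pb)$ are possible. The following constraints are the classical symmetry of the entropy rate, stated for general outcomes.

\begin{prop}\label{prop:nec}
In every market, $\pf$ and $\pb$ have the same barycenter, and $I(\pf)=I(\pb)$.
\end{prop}

\begin{proof}
Both barycenters equal $P=\law(X_0)$. Let $K_n=\mathrm{KL}(\law(X_1^n)\|P^{\otimes n})$, so that $K_1=0$. Applying the chain rule in the two orders gives
\[
K_{n+1}=K_n+I(X_0;X_{-n}^{-1})=K_n+I(X_0;X_1^n).
\]
If every $K_n$ is finite, the two mutual informations agree for all $n$. Otherwise, both are infinite at the first $n$ with $K_{n+1}=\infty$. They increase to $I(\pf)$ and $I(\pb)$, so the limits agree in either case.
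\end{proof}

\section{Markets with prescribed predictive laws}

It is easy to make a hidden state dictate the conditional distribution of the next return. The difficulty is that the investor sees only the returns. The next lemma shows that a hidden signal is of no additional use when it can be computed from past returns and a description of sublinear length.

\begin{lem}\label{lem:learn}
Let $(X_t,A_t)$ be stationary, with $A_t$ in a finite set. Suppose that for every $\epsilon>0$ and all large $n$ there are a finite-valued random variable $D$ and measurable maps $\psi_t$ such that
\[
H(D)\le\epsilon n,\qquad \PP\big(A_t\ne\psi_t(D,X_0^{t-1})\big)\le\epsilon\quad\text{for }0\le t<n.
\]
Then $X_0$ and $A_0$ are conditionally independent given $X_{-\infty}^{-1}$.
\end{lem}

\begin{proof}
By stationarity and martingale convergence,
\[
c_t:=I(X_t;A_t\mid X_0^{t-1})=H(A_0\mid X_{-t}^{-1})-H(A_0\mid X_{-t}^{0})\longrightarrow c:=I(X_0;A_0\mid X_{-\infty}^{-1}).
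\]
The chain rule and Fano's inequality give, for $t<n$,
\[
c_t\le I(X_t;D\mid X_0^{t-1})+H(A_t\mid D,X_0^{t-1})\le H(D\mid X_0^{t-1})-H(D\mid X_0^t)+\eta(\epsilon).
\]
Here $\eta(\epsilon)$ depends only on $\epsilon$ and the number of values of $A_0$, and tends to zero with $\epsilon$. Averaging over $t<n$ and letting $n\to\infty$ yields $c\le\epsilon+\eta(\epsilon)$. Hence $c=0$.
\end{proof}

\subsection{Time-reversible markets}

\begin{prop}\label{prop:rev}
For every predictive law $\pi$, there is an ergodic time-reversible market with $\pf=\pb=\pi$.
\end{prop}

\begin{proof}
Choose a Borel map $q_0:[0,1]\to\mathcal P$ that carries Lebesgue measure to $\pi$, and put $q(y)=q_0(|2y-1|)$ on the circle $[0,1)$. Then $q$ also carries Lebesgue measure to $\pi$, and $q(-y)=q(y)$. Let $Y_0$ be uniform and $Y_t=Y_0+t\gamma \bmod 1$, with $\gamma$ irrational. Given $Y_0$, draw the $X_t$ independently from $q(Y_t)$.\smallskip

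This market is a factor of the product of an irrational rotation and an i.i.d.\ process, so it is ergodic. It is time-reversible because $(-Y_{-t})$ has the same law as $(Y_t)$.\smallskip

Let $A_t$ be the dyadic interval of length $2^{-k}$ containing $Y_t$, and let $D$ be $Y_0$ rounded down to a multiple of $1/n$. Then $H(D)\le\log n$, and $D$ predicts each $A_t$ with error probability at most $2^k/n$. Lemma \ref{lem:learn} applies for every $k$. Letting $k\to\infty$, we find that $X_0$ and $Y_0$ are conditionally independent given $X_{-\infty}^{-1}$. Thus $\Qf=\law(X_0\mid Y_0,X_{-\infty}^{-1})=q(Y_0)$, and $\pb=\pf$ by reversibility.
\end{proof}

Combining this with Lemma \ref{lem:perf} gives the following.

\begin{cor}\label{cor:rev}
For every ergodic market there is an ergodic time-reversible market with the same marginal distribution in which the Bayesian M-V strategy has the same limiting M-V utility, Sharpe ratio and growth rate, simultaneously for all $\alpha>0$.
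\end{cor}

\begin{rem*}
Theorem 2(b) of \citet{Lam2024} states that, in a time-reversible market with almost surely positive definite conditional covariance, the limiting M-V utility of the Bayesian strategy is at most that of the best constant portfolio. For a counterexample, take $\sigma,\eta>0$ with $\sigma+\eta<1$ and $\alpha\eta^2<\sigma$. Let $Q_\pm$ be the law of $(1\pm\sigma+\eta e_1,\,1\mp\sigma+\eta e_2)$, where $e_1,e_2$ are independent fair signs. Apply Proposition \ref{prop:rev} to $\pi=\frac12(\delta_{Q_+}+\delta_{Q_-})$. The conditional covariance is $\eta^2$ times the identity. Under $Q_\pm$ the M-V portfolio holds only the better asset, so the limiting utility is $1+\sigma-\alpha\eta^2>1$. Every constant portfolio has mean $1$, and hence utility at most $1$. The argument in that paper uses an equality in law between conditional distributions as an almost sure equality. Its results on constant portfolios are not at issue here.
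\end{rem*}

\subsection{Coupling two predictive laws with equal information}

We first divide a predictive law into finite-valued levels that carry prescribed amounts of information. This is what allows continuous outcomes and infinite information to be treated together with the finite case.

\begin{lem}\label{lem:levels}
Let $I(\pi)>0$, and let $0=i_0<i_1<i_2<\cdots$ increase to $I(\pi)$. There are a random outcome $X$ and finite-valued variables $A^1,A^2,\dots$ such that $A^j$ determines $A^{j-1}$, $I(X;A^j)=i_j$, and $\law(X\mid A^1,A^2,\dots)$ has distribution $\pi$.
\end{lem}

\begin{proof}
Draw $Q$ from $\pi$ and then $X$ from $Q$. Choose binary variables $\xi_1,\xi_2,\dots$ that generate $\sigma(Q)$. The numbers $\iota(k)=I(X;\xi_1^k)$ are at most $k\log2$ and increase from $\iota(0)=0$ to $I(\pi)$. Extend $\iota$ to $[0,\infty)$ by linear interpolation, and let $s_j$ be the first point with $\iota(s_j)=i_j$. With $\zeta$ uniform on $[0,1)$ and independent of $(Q,X)$, set
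\[
N_j=\lfloor s_j+\zeta\rfloor,\qquad A^j=(N_1,\dots,N_j,\xi_1,\dots,\xi_{N_j}).
\]
Conditioning on $N_1,\dots,N_j$ gives $I(X;A^j)=\E\,\iota(N_j)=\iota(s_j)=i_j$.\smallskip

The sequence $A=(A^j)$ is a function of $(Q,\zeta)$. If $s_j\to\infty$, it determines $Q$. Otherwise $I(\pi)$ is finite and $I(X;A)=I(\pi)=I(X;Q,\zeta)$, so $X$ and $(Q,\zeta)$ are conditionally independent given $A$. In both cases $\law(X\mid A)=Q$.
\end{proof}

Let $\T=[0,1)^{\mathbb N}$ be the infinite torus. Superscripts denote coordinates, and ``uniform'' refers to the product Lebesgue measure. For $y\in\T$ and $h\in\mathbb R^k$, the point $y+h$ is obtained by changing the first $k$ coordinates.

\begin{lem}\label{lem:couple}
Let $\pi,\pi'$ have the same barycenter and satisfy $I(\pi)=I(\pi')>0$. There are a random triple $(Y,X,Z)$ in $\T\times\M\times\T$, finite-valued maps $a^k,c^k$ on $\T$, and integrable functions $d^1,d^2,\dots$ of the triple with $\E d^j=0$, such that the following hold.
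\begin{enumerate}
\item The labels $a^k,c^k$ depend only on the first $k$ coordinates and determine $a^{k-1},c^{k-1}$, respectively. Both $Y$ and $Z$ are uniform. The distribution $q(Y)=\law(X\mid Y)$ has law $\pi$ and is a function of $(a^k(Y))_k$. The distribution $q'(Z)=\law(X\mid Z)$ has law $\pi'$ and is a function of $(c^k(Z))_k$.
\item Almost surely $Z=T_X(Y)$ and $Y=T'_X(Z)$. Here $T,T'$ are measurable, and the first $k$ coordinates of $T_x(y)$ and $T'_x(y)$ depend only on $x$ and the first $k$ coordinates of $y$.
\item For each $k$ there is a finite set $\Gamma_k\subset[0,1]$ containing $0$ and $1$ with the following property, almost surely. Suppose that $h,\tilde h\in\mathbb R^k$ satisfy
\[
\tilde h^j=e^{d^j}h^j,\qquad |h^j|<\dist(Y^j,\Gamma_k),\qquad |\tilde h^j|<\dist(Z^j,\Gamma_k)\qquad(j\le k).
\]
Then $a^k(Y+h)=a^k(Y)$ and $c^k(Z+\tilde h)=c^k(Z)$. Moreover, $T_X(Y+h)=Z+\tilde h$ and $T'_X(Z+\tilde h)=Y+h$ in the first $k$ coordinates.
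\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:levels} to $\pi$ and to $\pi'$ with the same numbers $i_j$. This gives $(X,(A^j))$ and $(X,(C^j))$, at first on separate spaces, with the same law of $X$. Let $A^0$ and $C^0$ be constants.\smallskip

For each value $a$ of $A^{j-1}$, divide $[0,1)$ into intervals indexed by the values $\bar a$ of $A^j$, with lengths $\PP(A^j=\bar a\mid A^{j-1}=a)$. Any $y\in\T$ then has labels $a^1(y),a^2(y),\dots$, read recursively from the intervals that contain its coordinates. Place $Y^j$ in the interval of $A^j$ at a uniform relative position, these positions being independent of each other and of everything else. Then $Y$ is uniform, $a^j(Y)=A^j$, and $\law(X\mid Y)=\law(X\mid A^1,A^2,\dots)$.\smallskip

Given $X=x$ and $Y^1,\dots,Y^{j-1}$, with $A^{j-1}=a$, the coordinate $Y^j$ has a step density. On the interval of $\bar a$ it equals
\[
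\frac{\PP(A^j=\bar a\mid A^{j-1}=a,\,X=x)}{\PP(A^j=\bar a\mid A^{j-1}=a)}.
\]
Let $F^j_{x,a}$ be the corresponding distribution function, taken to be the identity when the conditioning is undefined. Let $f^j$ be the value of the density at $Y^j$. Almost surely $f^j>0$. The logarithms of its numerator and denominator are integrable because $A^j$ is finite-valued, and
\begin{equation}\label{eq:slope}
\E\log f^j=I(X;A^j\mid A^{j-1})=i_j-i_{j-1}.
\end{equation}
Since each $F^j_{x,a}$ is continuous, the variables $R^j=F^j_{X,A^{j-1}}(Y^j)$ are i.i.d.\ uniform and independent of $X$. The same construction for $(C^j)$ gives $Z$, labels $c^j$, distribution functions $G^j_{x,c}$ and density values $g^j$.\smallskip

We now join the two constructions by using the same $X$ and the same $R$. Define $z=T_x(y)$ recursively by
\[
z^j=\big(G^j_{x,c^{j-1}(z)}\big)^{-1}\Big(F^j_{x,a^{j-1}(y)}(y^j)\Big),
\]
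with generalized inverses and with $1$ read as $0$. Define $T'_x$ by exchanging the roles of the two sides. Successive inverse transforms of independent uniform variables reproduce the conditional distributions $G^j$. Hence $Z=T_X(Y)$ has the required joint law with $X$. Also $G^j_{X,c^{j-1}(Z)}(Z^j)=R^j$, and inverting the $F^j$ recovers $Y$ almost surely. This proves (a) and (b). Put $d^j=\log f^j-\log g^j$. By (\ref{eq:slope}) and its counterpart for $g^j$, we have $\E d^j=0$.\smallskip

For (c), let $\Gamma_k$ contain all endpoints of the intervals at levels at most $k$, on both sides. The assumed inequalities keep each perturbed coordinate in the interior of its interval, so no label changes. The same functions $F^j,G^j$ therefore apply. On these intervals they are affine with positive slopes $f^j,g^j$. Suppressing subscripts,
\[
F^j(Y^j+h^j)=R^j+f^jh^j=R^j+g^j\tilde h^j=G^j(Z^j+\tilde h^j).
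\]
Both functions are strictly increasing near these points, so the two identities follow by induction on $j$.
\end{proof}

\subsection{The realization theorem}

Iterating $T$ would give a stationary market, but its logarithmic slopes could have nonzero means on individual ergodic components. We therefore stir the state by rotations. The stirring must make the system ergodic without adding entropy.\smallskip

\textbf{Market proposal}. Fix the coupling of Lemma \ref{lem:couple} and a point $\gamma\in\T$ for which $1,\gamma^1,\gamma^2,\dots$ are rationally independent. Rotation by $\gamma$ is then ergodic on $\T$. Let $\omega=(\omega_t)$ have a stationary law $\nu$ on $\{0,1\}^{\mathbb Z}$. Given $\omega$, let $(Y_t,X_t,Z_t)$ be the two-sided Markov chain in which each $Y_t$ is uniform, $X_t$ is drawn from $q(Y_t)$, and
\begin{equation}\label{eq:chain}
Z_t=T_{X_t}(Y_t),\qquad Y_{t+1}=Z_t+\omega_t\gamma \bmod 1.
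\end{equation}
This is consistent because $Z_t$ is uniform and rotations preserve the uniform law. Given $\omega$, every triple $(Y_t,X_t,Z_t)$ has the law of $(Y,X,Z)$. The joint process $(\omega_t,Y_t,X_t,Z_t)$ is stationary. Given $\omega$ and $Z_0$, the future after time $0$ is independent of $X_0$. Consequently
\begin{equation}\label{eq:cond}
\law\big(X_0\mid Y_0,X_{-\infty}^{-1}\big)=q(Y_0),\qquad \law\big(X_0\mid Z_0,X_1^\infty\big)=q'(Z_0).
\end{equation}

\begin{lem}\label{lem:baire}
There is a law $\nu$ of zero entropy rate for which the joint process is ergodic.
\end{lem}

\begin{proof}
The stationary laws on $\{0,1\}^{\mathbb Z}$ form a compact metrizable space. We show that each of the two properties holds on a dense $G_\delta$ subset, so that Baire's theorem applies.\smallskip

The entropy rate $\inf_nH(\omega_1^n)/n$ is upper semicontinuous, so its zero set is a $G_\delta$. This set contains the measures on periodic orbits, which are dense \citep{Parthasarathy1961}.\smallskip

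Choose a countable uniformly dense family of continuous functions on the compact path space of the joint process, each depending on finitely many times. The process is ergodic if and only if, for every function in the family, the variances of its ergodic averages have infimum zero. Each such variance is a polynomial in finitely many cylinder probabilities of $\nu$, and is thus continuous in $\nu$. So ergodicity holds on a $G_\delta$ set.\smallskip

Finite-order Markov laws with strictly positive transition probabilities are dense. Indeed, one may mix the $(r+1)$-dimensional marginal of any stationary law with a small multiple of the uniform distribution, and take the Markov extension of order $r$. It remains to prove ergodicity for such a law $\nu$.\smallskip

The pair $\Theta_t=(\omega_{t-r}^{t-1},Y_t)$ is a Markov state for the joint process. An invariant event $E$ agrees almost surely with an event determined by the process at times $t\ge0$. By invariance, its conditional probability given $Y_t$ and the history before $t$ is $e(\Theta_t)$, for one function $e$ and all $t$. This converges to $\mathbf 1_E$ as $t\to\infty$, while $\E|e(\Theta_t)-\mathbf 1_E|$ does not depend on $t$. Therefore $\mathbf 1_E=e(\Theta_t)$ almost surely for every $t$.\smallskip

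For a fixed $y$, the laws of the future given $\Theta_0=(w,y)$ are mutually absolutely continuous as the word $w$ varies. This is because $w$ affects only the positive probabilities of the next $r$ symbols of $\omega$. Since $Y_0$ is independent of $\omega$, it follows that $e(w,y)=e(y)$ for almost every $y$. Hence $e(Y_0)=e(Z_0+\omega_0\gamma)$ almost surely. The pair $(Y_0,Z_0)$ is independent of $\omega_0$, which takes both values with positive probability. Thus $e(Z_0)=e(Z_0+\gamma)$ almost surely. By ergodicity of the rotation, $e$ is constant and $E$ is trivial.
\end{proof}

\begin{thm}\label{thm:main}
Let $\M$ be a compact metric space and let $\pi,\pi'$ be predictive laws. The following are equivalent:
\begin{enumerate}
\item Some stationary market has $\pf=\pi$ and $\pb=\pi'$.
\item Some stationary ergodic market has $\pf=\pi$ and $\pb=\pi'$.
\item The laws $\pi,\pi'$ have the same barycenter, and $I(\pi)=I(\pi')$ in $[0,\infty]$.
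\end{enumerate}
If $\pi=\pi'$, the market in (b) can be taken time-reversible.
\end{thm}

\begin{proof}
In view of Propositions \ref{prop:nec} and \ref{prop:rev}, only the implication from (c) to (b) remains. If the common information is zero, both laws are the point mass at their barycenter, and an i.i.d.\ market suffices. Otherwise, take the market (\ref{eq:chain}) with $\nu$ from Lemma \ref{lem:baire}. It is ergodic, being a factor of the joint process. We show that $\Qf=q(Y_0)$ and $\Qb=q'(Z_0)$.\smallskip

Fix $k\ge1$ and $\epsilon>0$. Write $d_t^j$ for $d^j$ evaluated at $(Y_t,X_t,Z_t)$. Let $E_n$ be the event that, for all $j\le k$ and $0\le t\le n$,
\begin{equation}\label{eq:good}
\Big|\sum_{s=0}^{t-1}d_s^j\Big|\le\epsilon n,\qquad \dist(Y_t^j,\Gamma_k)>e^{-\epsilon n},\qquad \dist(Z_t^j,\Gamma_k)>e^{-\epsilon n}.
\end{equation}
Since $\E d^j=0$, the ergodic theorem shows that the largest of these partial sums is $o(n)$ almost surely. Each $Y_t^j$ and $Z_t^j$ is uniform, so the probability that some distance condition fails is at most $4k(n+1)|\Gamma_k|e^{-\epsilon n}$. Hence $\PP(E_n)\to1$.\smallskip

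Round the first $k$ coordinates of $Y_0$ down to multiples of $1/\lceil e^{2\epsilon n}\rceil$, obtaining $\hat Y_0$. Put $D=(\hat Y_0,\omega_0^{n-1})$. As $\nu$ has zero entropy rate, for large $n$ we have
\[
H(D)\le k\log\lceil e^{2\epsilon n}\rceil+H(\omega_0^{n-1})\le3k\epsilon n.
\]
Run the recursion (\ref{eq:chain}) in the first $k$ coordinates from $\hat Y_0$, using the actual values of $X_t$ and $\omega_t$. This is possible by Lemma \ref{lem:couple}(b). The resulting $\hat Y_t$ is a function of $(D,X_0^{t-1})$. We claim that on $E_n$, for $t\le n$ and $j\le k$,
\begin{equation}\label{eq:track}
\hat Y_t^j-Y_t^j=h_t^j:=\exp\Big(\sum_{s=0}^{t-1}d_s^j\Big)\big(\hat Y_0^j-Y_0^j\big).
\end{equation}
By (\ref{eq:good}), all $|h_t^j|$ are at most $e^{-\epsilon n}$. If (\ref{eq:track}) holds at a time $t<n$, Lemma \ref{lem:couple}(c) gives $T_{X_t}(\hat Y_t)=Z_t+h_{t+1}$. The rotation preserves this difference modulo $1$. It also preserves it as a real number, because $Y_{t+1}^j$ is farther than $e^{-\epsilon n}$ from $0$ and $1$. This proves (\ref{eq:track}) by induction. In particular, $a^k(\hat Y_t)=a^k(Y_t)$ on $E_n$ for all $t<n$.\smallskip

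Since $\epsilon$ is arbitrary, Lemma \ref{lem:learn} applies with $A_t=a^k(Y_t)$. Thus $X_0$ and $a^k(Y_0)$ are conditionally independent given $X_{-\infty}^{-1}$ for every $k$. The $\sigma$-fields of these labels increase with $k$, so the same holds for the whole sequence of labels. That sequence determines $q(Y_0)$, and (\ref{eq:cond}) gives
\[
\Qf=\law\big(X_0\mid X_{-\infty}^{-1},\,(a^k(Y_0))_k\big)=q(Y_0).
\]

In reversed time, the recursion is $Z_{t-1}=T'_{X_t}(Z_t)-\omega_{t-1}\gamma \bmod 1$. Its logarithmic slopes are $-d_t^j$, which again have mean zero. The reversed joint process is ergodic, and the reversal of $\omega$ has zero entropy rate. The same argument, with the labels $c^k(Z_t)$, gives $\Qb=q'(Z_0)$. By Lemma \ref{lem:couple}(a), the two predictive laws are $\pi$ and $\pi'$.
\end{proof}

\begin{rem*}
For finite $\M$, every pair in Theorem \ref{thm:main} is a weak limit of pairs from finite-order Markov markets with positive transition probabilities. Take the $(r+1)$-dimensional marginal of the market just constructed, mix it with the uniform distribution with weight $\eta$, and form its Markov extension of order $r$. Both predictive laws of the extension are determined by this marginal. As $\eta\to0$, they tend to the laws of $\law(X_0\mid X_{-r}^{-1})$ and $\law(X_0\mid X_1^r)$. These tend to $\pi$ and $\pi'$ as $r\to\infty$. Thus the finite-state asymmetries below are approached by geometrically mixing markets.
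\end{rem*}

\section{The effect of time reversal on investment performance}

\subsection{The largest possible effect}

Let $\M$ be finite. Then $I(\pi)=H(P)-\int H(Q)\,\pi(dQ)$, where $P$ is the barycenter. Condition (c) of Theorem \ref{thm:main} says precisely that $\pi$ and $\pi'$ give the same integral to every function in the space
\[
\mathcal V=\Big\{Q\mapsto\sum_{x\in\M}\beta_xQ(x)+\lambda H(Q):\ \beta\in\mathbb R^{\M},\ \lambda\in\mathbb R\Big\}.
\]
This space contains the constants.

\begin{thm}\label{thm:gap}
Let $\M$ be finite and let $\Phi:\mathcal P\to\mathbb R$ be continuous. Then
\[
\max_{\text{markets}}\big|\E\Phi(\Qf)-\E\Phi(\Qb)\big|=2\min_{f\in\mathcal V}\|\Phi-f\|_\infty,
\]
and the maximum is attained by an ergodic market. In particular, $\E\Phi(\Qf)=\E\Phi(\Qb)$ in all ergodic markets if and only if $\Phi\in\mathcal V$.
\end{thm}

\begin{proof}
Let $\Delta$ be the distance from $\Phi$ to the finite-dimensional space $\mathcal V$. By Proposition \ref{prop:nec}, subtracting $f\in\mathcal V$ from $\Phi$ does not change the difference of expectations. This gives the upper bound $2\Delta$, by the argument of \citet{Cohen2007}.\smallskip

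Suppose that $\Delta>0$. The Hahn--Banach and Riesz theorems give a signed measure $\mu$ on $\mathcal P$, of total variation $1$, that annihilates $\mathcal V$ and satisfies $\int\Phi\,d\mu=\Delta$. It annihilates the constants, so $\pi=2\mu^+$ and $\pi'=2\mu^-$ are probability measures. They agree on $\mathcal V$. Theorem \ref{thm:main} realizes them in an ergodic market, where the difference is $2\Delta$.
\end{proof}

The theorem applies to the optimal growth rate with positive returns, for which $\Phi(Q)=\max_b\E^Q\log\ip bX$ \citep{Algoet1988}. It also applies to any prediction problem with a continuous Bayes envelope. For two outcomes and an envelope that is symmetric under their exchange, the best approximation can be symmetrized and is then an affine function of entropy. The right side is the bound of \citet{Cohen2007}, which is therefore attained.

\begin{cor}\label{cor:binary}
For a stationary binary sequence, the smallest error probabilities for guessing $X_0$ from the past and from the future differ by at most $\frac12\log_2\frac54\approx0.161$. Equality holds for an ergodic sequence whose forward error probability is $\frac15$.
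\end{cor}

\begin{proof}
Identify $Q$ with $p=Q(1)$, and let $H_2$ be the entropy in bits. The function $\frac12H_2(p)-\min(p,1-p)$ is concave on $[0,\frac12]$ and vanishes at both endpoints. Its maximum is $\frac12\log_2\frac54$, attained at $p=\frac15$. Together with symmetry and Proposition \ref{prop:nec}, this gives the bound. Put $\kappa=H_2(\frac15)$ and
\[
\pi=\tfrac12(\delta_{1/5}+\delta_{4/5}),\qquad \pi'=\kappa\,\delta_{1/2}+\tfrac{1-\kappa}2(\delta_0+\delta_1).
\]
Both laws have barycenter $\frac12$ and mean entropy $\kappa$ bits, so Theorem \ref{thm:main} applies. The two error probabilities are $\frac15$ and $\frac\kappa2=\frac15+\frac12\log_2\frac54$.
\end{proof}

\subsection{The Bayesian Mean-Variance strategy}

Lemma \ref{lem:perf} and Theorem \ref{thm:main} describe all jointly attainable forward and backward performances of the Bayesian M-V strategy in ergodic markets. We now ask when the two must coincide.

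\begin{thm}\label{thm:mv}
Let $\M\subset\mathbb R^m_{++}$ be finite, with at least two points, and let $\alpha>0$. Choose any one of the three criteria: M-V utility, Sharpe ratio or growth rate. Its limit under the Bayesian M-V strategy is unchanged by time reversal in every ergodic market if and only if a single portfolio belongs to $B(\alpha,Q)$ for all $Q\in\mathcal P$.
\end{thm}

\begin{proof}
If such a portfolio exists, Lemma \ref{lem:perf} shows that the limits depend only on the marginal distribution. Conversely, suppose that the chosen criterion is always unchanged. Take an ergodic market with predictive laws $\pi_0,\pi_1$, and put $\pi_t=(1-t)\pi_0+t\pi_1$. Theorem \ref{thm:main} realizes each pair $(\pi_t,\pi_0)$, so the criterion at $\pi_t$ is constant in $t\in[0,1]$.\smallskip

The quantities $M(\pi_t)$ and $S(\pi_t)$ are affine in $t$. For the M-V utility $M-\alpha S+\alpha M^2$, the coefficient of $t^2$ must vanish, so $M(\pi_0)=M(\pi_1)$. For the Sharpe ratio, $M^2/S$ is constant, so $M(\pi_t)^2$ is affine and the same conclusion follows. For the growth rate, $W(\pi_0)=W(\pi_1)$. By Theorem \ref{thm:gap}, $\Phi_\varphi\in\mathcal V$ with $\varphi(r)=r$ in the first two cases and $\varphi(r)=\log r$ in the third.\smallskip

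Take distinct $x,x'\in\M$ and $Q_t=(1-t)\delta_x+t\delta_{x'}$. Uniformly in $b$, we have $\mathcal L(\alpha,b,Q_t)=\ip bx+O(t)$. Hence $\ip{b(Q_t)}x=\max_jx_j+O(t)$, and $\Phi_\varphi(Q_t)-\Phi_\varphi(\delta_x)=O(t)$. Since $H(Q_t)/t\to\infty$ as $t\to0$, the coefficient of $H$ in $\Phi_\varphi$ is zero. Evaluating the remaining linear function at the point masses gives
\[
\Phi_\varphi(Q)=\E^Q\varphi\big(\max_jX_j\big)\quad\text{for all }Q.
\]
For $Q$ of full support, this forces $\ip{b(Q)}x=\max_jx_j$ at every $x\in\M$. All these portfolios thus have identical returns. Any one of them is optimal for every $Q$ of full support, and by continuity for every $Q$.
\end{proof}

For non-atomic returns, the case of infinite information in Theorem \ref{thm:main} gives an extreme asymmetry, whatever the marginal distribution.

\begin{cor}\label{cor:nonatomic}
Let $P$ be a non-atomic distribution on a compact set $\M\subset\mathbb R^m_{++}$. There is an ergodic market with marginal $P$ in which $X_0$ is a function of the past, while $\Qb$ almost surely has the same mean and covariance as $P$.
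\end{cor}

\begin{proof}
Let $X$ have distribution $P$, and let $\pi$ be the law of $\delta_X$. Then $I(\pi)=\infty$. By Lyapunov's convexity theorem, a non-atomic finite-dimensional vector measure can be halved on any measurable set. Apply this repeatedly to $(1,x,xx^\top)P(dx)$. We obtain nested partitions of $\M$ into $2^k$ cells of equal probability, on each of which the conditional first and second moments are those of $P$. Let $\mathcal G$ be generated by the cells containing $X$, and let $\pi'$ be the law of $\law(X\mid\mathcal G)$. The moments are preserved by martingale convergence, and $I(\pi')\ge k\log2$ for every $k$. Now apply Theorem \ref{thm:main}.
\end{proof}

In this market, the Bayesian M-V strategy has the limiting performance of an investor who always holds the best asset of the coming period. In the reversed market, it holds a portfolio from the unconditional set $B(\alpha,P)$ in every period.

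\subsection{A characterization of the Kelly criterion}

We finally allow general utilities, zero returns and short sales. Let $\M$ be a finite set of states. Let $\mathcal W\subset\mathbb R_+^{\M}$ be a compact convex set of attainable return profiles that has more than one point and contains a strictly positive profile. Absence of arbitrage is expressed by state prices $p_x>0$ with $\sum_xp_xw_x=1$ for all $w\in\mathcal W$. The market is \textit{complete} if $\mathcal W$ contains every nonnegative profile of price $1$.\smallskip

Let $u$ be continuous and strictly increasing on $(0,\infty)$, with $u(0)=u(0+)\ge-\infty$ and the convention $0\cdot(-\infty)=0$. Put
\[
\Phi(Q)=\max_{w\in\mathcal W}\sum_xQ(x)u(w_x).
\]
Then $\E\Phi(\Qf)$ is the largest expected one-period utility of an investor who knows the past, and $\E\Phi(\Qb)$ is its counterpart in the reversed market.

\begin{thm}\label{thm:kelly}
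In this setting, suppose that $\M$ has at least three states. Then $\E\Phi(\Qf)=\E\Phi(\Qb)$ for every stationary ergodic process on $\M$ if and only if the market is complete and $u(r)=\lambda\log r+c$ on $(0,\max_x1/p_x]$, for some $\lambda>0$ and $c\in\mathbb R$.
\end{thm}

\begin{proof}
In the complete logarithmic case, $w_x=Q(x)/p_x$ is optimal and $\Phi\in\mathcal V$, so equality holds. For the converse, note that $\Phi$ is finite and equals the supremum of the linear functions given by the strictly positive profiles. It is thus convex and lower semicontinuous. A finite convex function on a simplex is also upper semicontinuous \citep[Theorem 10.2]{Rockafellar1970}. Theorem \ref{thm:gap} now gives
\[
\Phi(Q)=\sum_xQ(x)\big(\beta_x+\lambda\log Q(x)\big),
\]
with $\lambda\ge0$ by convexity. Let $Q$ have full support, and let $w(Q)$ be a maximizer. The linear function $Q'\mapsto\sum_xQ'(x)u(w_x(Q))$ lies below $\Phi$ and touches it at $Q$. It is therefore the tangent, and
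\begin{equation}\label{eq:tangent}
u(w_x(Q))=\beta_x+\lambda\log Q(x)\quad\text{for all }x.
\end{equation}
If $\lambda=0$, then $u(w_x(Q))=\Phi(\delta_x)$ for all $x$, so $w(Q)$ dominates every profile in $\mathcal W$. All profiles have the same price, so $\mathcal W$ would be a single point. Hence $\lambda>0$.\smallskip

By (\ref{eq:tangent}), $u(0+)=-\infty$ and $p_xw_x(Q)=\psi_x(Q(x))$, where $\psi_x$ is continuous and increasing on $(0,1)$ with $\psi_x(0+)=0$. The budget constraint is $\sum_x\psi_x(Q(x))=1$. Since there is a third state, for $x\ne y$ and $s,t>0$ with $s+t<1$, the sum $\psi_x(s)+\psi_y(t)$ depends only on $s+t$. Moving all of this mass to one state or the other gives
\[
\psi_x(s)+\psi_y(t)=\psi_x(s+t)=\psi_y(s+t).
\]
So the $\psi_x$ coincide and are additive. By continuity and the budget constraint, $\psi_x(t)=t$. Thus $\mathcal W$ contains every profile $(Q(x)/p_x)_x$ with $Q$ of full support. Being closed, it is complete. Finally, (\ref{eq:tangent}) reads $u(t/p_x)=\beta_x+\lambda\log t$ for $0<t<1$, which gives the stated form of $u$.
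\end{proof}

\begin{rem*}
\citet{Jiao2015} characterize logarithmic loss, also for at least three outcomes, by a data processing property of the benefit of side information. Theorem \ref{thm:kelly} starts from a different requirement, symmetry in time, and determines the market structure as well as the utility.
\end{rem*}

\section{Concluding remarks and potential extensions}

We have characterized the pairs of forward and backward predictive laws of stationary processes on compact metric spaces. They must share their barycenter and their Shannon information, and nothing else is required. As a result, time-reversibility alone says nothing about the long-run advantage of the Bayesian M-V strategy over a constant portfolio. For finitely many states, the same theorem measures the largest effect of reversing time and singles out the setting of \citet{Kelly1956}.\smallskip

Three questions remain. First, Theorem \ref{thm:main} prescribes the two one-step laws separately, and we do not determine the possible joint laws of $(\Qf,X_0,\Qb)$ or the laws of predictions over several periods. Second, our exact realizations are proved only to be ergodic, and the stirring sequence comes from a category argument. It would be interesting to know which pairs occur exactly in mixing markets. Third, the Markov approximation in Section 3.3 has no rate. A sharp bound on the effect of time reversal in terms of the memory of the market would show how much of this asymmetry can be seen in data of realistic length.

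\end{document}
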